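\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\pr}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\h}{\bm{h}}
\newcommand{\e}{\bm{e}}
\newcommand{\Z}{\bm{Z}}

\begin{document}
\title{Asymptotic normality of integrated empirical stable tail
dependence functions via a counting inequality}
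\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference for the tree-structured max-stable models of Hu, Peng and Segers rests on
one theorem: integrals of the empirical stable tail dependence function with respect
to finite measures are jointly asymptotically normal, provided the measures do not
charge the points where the true function is not smooth. The available proofs go
through a functional central limit theorem, followed by either hypi-convergence or a
Skorohod construction. We give a short proof that needs none of these, and no quantile
process. A counting inequality compares the rank-based estimator with its known-margin
version at finitely many deterministic points. Together with one covariance
calculation, it linearizes the estimator in mean. The theorem then follows from
dominated convergence and Lindeberg's central limit theorem.
\end{abstract}

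\section{Introduction}
\label{sec:intro}

The dependence between the extremes of a random vector is described by its stable tail
dependence function $\ell$. The standard non-parametric estimator $\hat\ell_{n,k}$ is
computed from ranks and goes back to \citet{H92} and \citet{DH98}. Several parameter
estimators are, to first order, integrals of $\hat\ell_{n,k}$: with respect to Lebesgue
measure in \citet{EKS12}, and with respect to a discrete measure in \citet{EKS18}. To fit
a max-stable model along a tree, \citet{HPS24} allow a different estimator on every edge.
Their Theorem~1, the only theorem of that paper, provides the limit theory that this
requires. It gives the joint asymptotic normality of integrals of
$\alpha_n=\sqrt{k}(\hat\ell_{n,k}-\ell)$ with respect to general finite measures, with
smoothness of $\ell$ assumed only almost everywhere.

The difficulty is that ranks are dependent and that, for non-smooth $\ell$, the process
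$\alpha_n$ need not converge weakly in the supremum norm. \citet{HPS24} deduce their
theorem from Theorem~5.1 and Corollary~3.3 of \citet{BSV14}, and thus from a weak
convergence theory for the hypi-semimetric. They also outline a second route, which
follows Proposition~7.3 of \citet{EKS12} and combines a Skorohod construction with
dominated convergence. Both routes start from a functional central limit theorem for the
multivariate tail empirical process, and both account for the ranks by inverting the
margins of that process. More recently, \citet{BCEV26} obtained finite-sample bounds on
the uniform linearization error of $\alpha_n$. These give rates and cover growing
dimensions, under a H\"older condition on the first derivatives of $\ell$ or a growth
condition on the second ones.

Our aim is to prove the theorem in full from first principles. The argument has three
steps. (i)~Counting shows that $\hat\ell_{n,k}(\x)$ differs from the known-margin
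estimator at an \emph{arbitrary} point $\y$ by no more than the sum of the differences
between their margins. (ii)~We let $\y$ run through a fixed finite number of
deterministic points at distance $O(k^{-1/2})$ from $\x$, and keep the best of the
resulting bounds. This linearizes $\alpha_n(\x)$ in mean, while the choice $\y=\x$ bounds
the mean error uniformly in $\x$. (iii)~After integration, what remains is a sum of
independent, uniformly small random variables. No supremum of a stochastic process has to
be controlled, and the only distributional limit theorem used is Lindeberg's on the real
line.

The ingredients have classical precedents. The inequality in step~(i) is a form of the
Lipschitz bound for a distribution function in terms of its margins
\citep[Chapter~2]{N06}. Replacing a random threshold by deterministic local shifts, each
handled by a variance bound, is the idea of \citet{G71} for sample quantiles, and finite
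grids are a standard way to pass from fixed shifts to random ones. That pointwise limits
and moment bounds can replace tightness for integral functionals is known from
\citet{CK86}. The form of the linear term, and the use of dominated convergence to ignore
the points of non-smoothness, are found in \citet{EKS12}, the closest earlier proof. What
we add is the observation that one inequality yields both the pointwise expansion and its
domination in mean, so that the functional limit theory can be left out altogether.

Section~\ref{sec:prelim} fixes the setting. The three steps are stated in
Section~\ref{sec:main} and proved in Appendix~\ref{app:proofs}.
Appendix~\ref{app:ties}, which is not needed for continuous margins, shows that the
treatment of ties is immaterial.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Stable tail dependence functions}
\label{subsec:stdf}

Throughout, $\|\cdot\|$ is the sum norm on $\mathbb{R}^d$, the vectors $\e_1,\ldots,\e_d$
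form the standard basis, and $\x\vee\y$ is the component-wise maximum. Let
$(\xi_{i,1},\ldots,\xi_{i,d})$, $i=1,\ldots,n$, be independent and identically
distributed, with marginal distribution functions $F_1,\ldots,F_d$, and put
$U_{i,j}=1-F_j(\xi_{i,j})$. We suppose that the limit
\begin{equation}
\label{eq:stdf}
  \ell(\x)=\lim_{t\downarrow0}t^{-1}\pr(U_{1,j}\le tx_j\text{ for some }j),
  \qquad \x\in[0,\infty)^d,
\end{equation}
exists and is a stable tail dependence function. Its finiteness forces
$\pr(U_{i,j}=0)=0$, so we may take all $U_{i,j}$ to be positive.

We use the following standard properties \citep[Section~2]{EKS12}. The function $\ell$ is
continuous, convex and homogeneous of order one, $\ell(s\e_j)=s$ for $s\ge0$, and the
right-hand partial derivatives $\dot\ell_j$ exist and take values in $[0,1]$. Write
$\dot\ell=(\dot\ell_1,\ldots,\dot\ell_d)$.

\begin{definition}
A point $\x\in[0,1]^d$ is \emph{regular} if, for every $j$ with $x_j>0$, the two-sided
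partial derivative of $\ell$ with respect to $x_j$ exists at $\x$.
\end{definition}

Let $L_{\x}=\{\h\in\mathbb{R}^d: h_j=0\text{ whenever }x_j=0\}$. At a regular point,
\begin{equation}
\label{eq:diff}
  \lim_{t\downarrow0}\frac{\ell(\x+t\h)-\ell(\x)}{t}=\dot\ell(\x)\cdot\h,
  \qquad \h\in L_{\x}.
\end{equation}
Indeed, by convexity the limit $D(\h)$ exists and is sublinear on $L_{\x}$. Hence
$D(\h)\le\sum_jD(h_j\e_j)=\dot\ell(\x)\cdot\h$, and then also
$D(\h)\ge-D(-\h)\ge\dot\ell(\x)\cdot\h$.

\subsection{Empirical versions and the limit process}
\label{subsec:emp}

Let $R_j^i$ be the rank of $\xi_{i,j}$ within the $j$-th component of the sample. Ties, if
any, are broken by the index $i$; see Appendix~\ref{app:ties} for other conventions. For
$k\in\{1,\ldots,n\}$, the estimator of $\ell$ is
\[
  \hat\ell_{n,k}(\x)=\frac1k\sum_{i=1}^n
  \I\bigl(R_j^i>n+\tfrac12-kx_j\text{ for some }j\bigr).
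\]
Its counterpart for known margins is
\[
  V_n(\x)=\frac1k\sum_{i=1}^nI_{n,i}(\x),\qquad
  I_{n,i}(\x)=\I\bigl(U_{i,j}\le kx_j/n\text{ for some }j\bigr).
\]
Put
\[
  \alpha_n=\sqrt{k}\,(\hat\ell_{n,k}-\ell),\qquad
  W_n=\sqrt{k}\,(V_n-\ell),\qquad
  \Z_n(\x)=\bigl(W_n(x_j\e_j)\bigr)_{j=1}^d .
\]
As $W_n(\bm0)=0$, we have $\Z_n(\x)\in L_{\x}$. The bias is controlled by Assumption~1 of
\citet{HPS24}, which we restate.

\begin{assumption}
\label{ass:bias}
We have $k=k(n)\to\infty$ and $k/n\to0$, and for some $\zeta>0$:
\begin{enumerate}[(i)]
\item the error in \eqref{eq:stdf} is $O(t^\zeta)$ as $t\downarrow0$, uniformly over
$\x\in[0,1]^d$ with $\|\x\|=1$;
\item $k=o(n^{2\zeta/(1+2\zeta)})$.
\end{enumerate}
\end{assumption}

The limit is expressed through a centered Gaussian process $W$ on $[0,\infty)^d$ with
continuous paths and $\E[W(\x)W(\y)]=\ell(\x)+\ell(\y)-\ell(\x\vee\y)$. Define
\[
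  \alpha(\x)=W(\x)-\sum_{j=1}^d\dot\ell_j(\x)\,W(x_j\e_j).
\]
In place of weak convergence of the process $W_n$ to $W$, we need only the convergence of
its first two moments.

\begin{lemma}
\label{lem:moments}
Under Assumption~\ref{ass:bias}, uniformly in $\x,\y\in[0,2]^d$,
\[
  \E[W_n(\x)]\to0,\qquad \E[W_n(\x)W_n(\y)]\to\E[W(\x)W(\y)].
\]
In particular, $\E|W_n(\y_n)-W_n(\x)|\to0$ whenever $\y_n\to\x$ in $[0,2]^d$.
\end{lemma}

\section{Linearization and asymptotic normality}
\label{sec:main}

\subsection{The effect of the ranks}

All that we need to know about the ranks is contained in the next inequality. It is
deterministic, and the point $\y$ in it is free.

\begin{lemma}
\label{lem:count}
For all $\x\in[0,1]^d$ and $\y\in[0,\infty)^d$,
\[
  \bigl|\hat\ell_{n,k}(\x)-V_n(\y)\bigr|
  \le\sum_{j=1}^d\bigl|V_n(y_j\e_j)-x_j\bigr|+\frac{d}{2k}.
\]
\end{lemma}

For $\y=\x-\h/\sqrt{k}$, the sum on the right equals $\|\Z_n(\y)-\h\|/\sqrt{k}$. The bound
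is therefore good when $\h$ is close to $\Z_n(\x)$. This vector has bounded second
moments, so that finitely many values of $\h$ suffice for any given accuracy. The outcome
is the following expansion.

\begin{proposition}
\label{pro:lin}
Let $\rho_n(\x)=\alpha_n(\x)-W_n(\x)+\dot\ell(\x)\cdot\Z_n(\x)$. Under
Assumption~\ref{ass:bias}:
\begin{enumerate}[(i)]
\item $\limsup_{n\to\infty}\sup_{\x\in[0,1]^d}\E|\rho_n(\x)|\le2d$;
\item $\E|\rho_n(\x)|\to0$ at every regular point $\x$.
\end{enumerate}
\end{proposition}

\subsection{Asymptotic normality of the integrals}

The two parts of Proposition~\ref{pro:lin} are the two hypotheses of the dominated
convergence theorem. The remainder thus disappears upon integration.

\begin{theorem}
\label{thm:main}
For $r=1,\ldots,q$, let $\mu_r$ be a finite Borel measure on $[0,1]^d$ such that
$\mu_r$-almost every point is regular, and let $\psi_r\in L^1(\mu_r)$. If
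Assumption~\ref{ass:bias} holds, then, as $n\to\infty$,
\begin{equation}
\label{eq:main}
  \left(\int_{[0,1]^d}\alpha_n(\x)\,\psi_r(\x)\,\mu_r(\dd\x)\right)_{r=1}^q
  \dto
  \left(\int_{[0,1]^d}\alpha(\x)\,\psi_r(\x)\,\mu_r(\dd\x)\right)_{r=1}^q .
\end{equation}
The vector on the right is normal, with mean zero and covariances
\[
  \sigma_{rs}=\iint\E[\alpha(\x)\alpha(\y)]\,\psi_r(\x)\,\psi_s(\y)\,
  \mu_r(\dd\x)\,\mu_s(\dd\y).
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains Theorem~1 of \citet{HPS24}. The hypotheses there are that
$\psi_r\in L^2(\mu_r)$ and that, for each $j$, the function $\dot\ell_j$ is continuous at
$\mu_r$-almost every $\x$ with $x_j>0$. The first implies $\psi_r\in L^1(\mu_r)$, since
$\mu_r$ is finite. The second implies that $\mu_r$-almost every point is regular, since by
convexity the left-hand partial derivative at $\x$ is
$\lim_{t\downarrow0}\dot\ell_j(\x-t\e_j)$. For Lebesgue measure, integrable weights were
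already allowed by \citet{EKS12}.
\end{remark}

\begin{example}[Complete dependence]
Regularity cannot be omitted. Let $d=2$ and $\xi_{i,1}=\xi_{i,2}$, with a continuous
distribution, so that $\ell(\x)=\max(x_1,x_2)$. At the non-regular point $\x=(1,1)$ we
have $\alpha_n(\x)=0$. But $\dot\ell(\x)=(1,1)$ and $W(\e_1)=W(\e_2)=W(\x)$ almost surely,
so that $\alpha(\x)=-W(\x)$ is standard normal.
\end{example}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Appendix}

\subsection{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Put $\ell_n(\x)=\E[V_n(\x)]$, so that $\ell_n(\bm0)=0=\ell(\bm0)$. For $\x\ne\bm0$, apply
Assumption~\ref{ass:bias}(i) at the point $\x/\|\x\|$ with $t=k\|\x\|/n$. By homogeneity
and Assumption~\ref{ass:bias}(ii), uniformly on $[0,2]^d$,
\begin{equation}
\label{eq:bias}
  \E[W_n(\x)]=\sqrt{k}\,\{\ell_n(\x)-\ell(\x)\}
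  =O\bigl(\sqrt{k}\,(k/n)^\zeta\bigr)=o(1).
\end{equation}
Since $I_{n,i}(\x)I_{n,i}(\y)=I_{n,i}(\x)+I_{n,i}(\y)-I_{n,i}(\x\vee\y)$, independence
gives
\[
  \cov\{W_n(\x),W_n(\y)\}
  =\ell_n(\x)+\ell_n(\y)-\ell_n(\x\vee\y)-\frac kn\,\ell_n(\x)\,\ell_n(\y),
\]
and the second limit follows. As it is uniform and $\ell$ is continuous,
\[
  \E\bigl[\{W_n(\y_n)-W_n(\x)\}^2\bigr]
  =2\ell(\x\vee\y_n)-\ell(\x)-\ell(\y_n)+o(1)\to0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $A_j=\{i:U_{i,j}\le ky_j/n\}$ and $B_j=\{i:R_j^i>n+\frac12-kx_j\}$. If either set
contains an index, it also contains all indices of higher rank in component $j$. One of
the two sets is therefore included in the other, and
\[
  k\bigl|\hat\ell_{n,k}(\x)-V_n(\y)\bigr|
  =\Bigl|\#\bigcup_jB_j-\#\bigcup_jA_j\Bigr|
  \le\sum_j\#(A_j\triangle B_j)
  =\sum_j|\#A_j-\#B_j|.
\]
Here $\#A_j=kV_n(y_j\e_j)$, while $\#B_j=\lceil kx_j-\frac12\rceil$ is within $\frac12$
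of $kx_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:lin}]
Fix $\x\in[0,1]^d$ and $\h\in L_{\x}$. The point $\y_n=\x-\h/\sqrt{k}$ lies in $[0,2]^d$
for all large $n$, and for all $n$ if $\h=\bm0$. Multiplied by $\sqrt{k}$,
Lemma~\ref{lem:count} at $\y=\y_n$ reads
\[
  \bigl|\alpha_n(\x)-W_n(\y_n)+\sqrt{k}\,\{\ell(\x)-\ell(\y_n)\}\bigr|
  \le\|\Z_n(\y_n)-\h\|+\frac{d}{2\sqrt{k}}.
\]
Since $|\dot\ell(\x)\cdot\{\Z_n(\x)-\h\}|\le\|\Z_n(\x)-\h\|$, the triangle inequality
yields
\begin{equation}
\label{eq:key}
  |\rho_n(\x)|\le2\,\|\Z_n(\x)-\h\|+\eta_n(\h),
\end{equation}
where
\begin{align*}
  \eta_n(\h)={}&|W_n(\y_n)-W_n(\x)|+\|\Z_n(\y_n)-\Z_n(\x)\|\\
  &+\bigl|\sqrt{k}\,\{\ell(\x)-\ell(\y_n)\}-\dot\ell(\x)\cdot\h\bigr|
  +\frac{d}{2\sqrt{k}}.
\end{align*}

(i) Take $\h=\bm0$ in \eqref{eq:key}. We have $\eta_n(\bm0)=d/(2\sqrt{k})$. By
Lemma~\ref{lem:moments}, $\E[W_n(x_j\e_j)^2]=x_j+o(1)$ and thus
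$\E\|\Z_n(\x)\|\le d+o(1)$, uniformly in $\x$.

(ii) Let $\x$ be regular. By Lemma~\ref{lem:moments} and \eqref{eq:diff}, we have
$\E[\eta_n(\h)]\to0$ for every fixed $\h\in L_{\x}$. Fix an integer $m\ge1$, and let $H$
be the finite set of points of $L_{\x}\cap[-m,m]^d$ whose coordinates are multiples of
$1/m$. For $\bm z\in L_{\x}$,
\[
  \min_{\h\in H}\|\bm z-\h\|\le\frac1m\sum_{j=1}^d(1+z_j^2),
\]
as is seen by rounding $z_j$ if $|z_j|\le m$ and taking $h_j=0$ otherwise. For large $n$,
inequality \eqref{eq:key} holds for all $\h\in H$ simultaneously. Using it at a point of
$H$ nearest to $\Z_n(\x)$ gives
\[
  |\rho_n(\x)|\le\frac2m\sum_{j=1}^d\bigl\{1+W_n(x_j\e_j)^2\bigr\}
  +\sum_{\h\in H}\eta_n(\h).
\]
Hence $\limsup_{n}\E|\rho_n(\x)|\le4d/m$, and $m$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define finite signed Borel measures $\nu_r$ on $[0,1]^d$ by
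\[
  \int f\,\dd\nu_r
  =\int\Bigl\{f(\x)-\sum_{j=1}^d\dot\ell_j(\x)f(x_j\e_j)\Bigr\}\,
  \psi_r(\x)\,\mu_r(\dd\x)
\]
for bounded Borel functions $f$. The $r$-th entry on the right of \eqref{eq:main} is
$\int W\,\dd\nu_r$, and the one on the left is
$\int W_n\,\dd\nu_r+\int\rho_n\psi_r\,\dd\mu_r$. By Fubini's theorem,
Proposition~\ref{pro:lin} and dominated convergence,
\[
  \E\Bigl|\int\rho_n\psi_r\,\dd\mu_r\Bigr|
  \le\int\E|\rho_n(\x)|\,|\psi_r(\x)|\,\mu_r(\dd\x)\to0 .
\]
By Slutsky's lemma and the Cram\'er--Wold device, it remains to show that
$\int W_n\,\dd\nu\dto\int W\,\dd\nu$ for every linear combination $\nu$ of
$\nu_1,\ldots,\nu_q$.

Up to an additive constant, $\int W_n\,\dd\nu$ is the sum of the $n$ independent variables
$k^{-1/2}\int I_{n,i}\,\dd\nu$, each bounded in absolute value by
$k^{-1/2}|\nu|([0,1]^d)\to0$. By Lemma~\ref{lem:moments}, its mean tends to zero and its
variance tends to
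\[
  \sigma^2=\iint\E[W(\x)W(\y)]\,\nu(\dd\x)\,\nu(\dd\y).
\]
Lindeberg's theorem, or Chebyshev's inequality if $\sigma=0$, gives the limit law
$N(0,\sigma^2)$. This is the law of $\int W\,\dd\nu$, which is centered normal as the
almost sure limit of its Riemann sums and has variance $\sigma^2$ by Fubini's theorem.
Finally, $\E[\alpha(\x)^2]$ is bounded on $[0,1]^d$, so that expectation and integration
may also be interchanged to obtain $\sigma_{rs}$.
\end{proof}

\subsection{Other conventions for ties}
\label{app:ties}

Continuity of the margins was not used above, but ties were broken in a particular way.
Any other convention, such as minimal, maximal or average ranks, assigns to $\xi_{i,j}$ a
rank between $1+\#\{l:\xi_{l,j}<\xi_{i,j}\}$ and $\#\{l:\xi_{l,j}\le\xi_{i,j}\}$. Let
$\hat\ell^{\,*}_{n,k}$ be the estimator computed from such ranks. For continuous margins
it equals $\hat\ell_{n,k}$ almost surely. The next lemma shows that
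Theorem~\ref{thm:main} applies to it in general.

\begin{lemma}
Under Assumption~\ref{ass:bias},
$\sup_{\x\in[0,1]^d}\sqrt{k}\,|\hat\ell^{\,*}_{n,k}(\x)-\hat\ell_{n,k}(\x)|\to0$ in
probability.
\end{lemma}

\begin{proof}
Fix $j$. Let $\mathcal{A}$ be the countable set of atoms $a$ of $F_j$ with
$1-F_j(a)\le2k/n$, and put $N_a=\#\{i:\xi_{i,j}=a\}$ and $m_a=\E[N_a]$.

A change of convention alters the set $B_j$ in the proof of Lemma~\ref{lem:count} within
at most one group of tied observations, the one whose ranks straddle $n+\frac12-kx_j$.
This group contains one of the $k$ highest ranks, and its common value is almost surely an
atom of $F_j$. On the event $\{V_n(2\e_j)\ge1\}$, whose probability tends to one by
Lemma~\ref{lem:moments}, that atom lies in $\mathcal{A}$, whatever the value of
$x_j\in[0,1]$. It therefore suffices to show that
$\sup_{a\in\mathcal{A}}N_a=o_p(\sqrt{k})$.

By \eqref{eq:bias}, the function $s\mapsto n\pr(U_{1,j}\le ks/n)$ equals
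$ks+o(\sqrt{k})$ uniformly on $[0,2]$. Its jumps give $\sup_am_a=o(\sqrt{k})$, and its
value at $s=2$ gives $\sum_am_a=O(k)$. As $N_a$ is binomial,
\[
  \E\Bigl[\sup_{a\in\mathcal{A}}(N_a-m_a)^4\Bigr]
  \le\sum_{a\in\mathcal{A}}(m_a+3m_a^2)=O(k^{3/2})=o(k^2).
\]
Markov's inequality completes the proof.
\end{proof}

\end{document}
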